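# Noisy Sorting on Arbitrary Comparison Graphs: Near-Optimal Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy sorting asks for a hidden ranking of $n$ items from $m$ pairwise comparisons, each correct with probability $1/2+\lambda$. Whichever pairs are compared, exhaustive search misorders only $\tilde O(n/\lambda^2)$ of them. Efficient algorithms were known to approach this bound for complete or uniformly random designs, but the general guarantee was about $\sqrt{nm}/\lambda$. We close this gap up to logarithmic factors. For every comparison graph and every ranking, a polynomial-time algorithm misorders $\tilde O(\sum_v\min\{d_v,\lambda^{-2}\})$ comparisons, where $d_v$ is the degree of item $v$. For $\lambda\le1/4$, a matching lower bound holds on every simple graph. We deduce that minimum feedback arc set on a randomly flipped acyclic graph can be solved within additive error $\tilde O(n/\lambda)$. We also deduce that rankings can be learned properly and efficiently from $\tilde O(n/(\varepsilon\lambda^2))$ noisy comparisons under any distribution on pairs. The main tool is a procedure that locates the errors of a current prediction even when the error count of each individual item is far below the noise.

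## 1 Introduction

Pairwise comparisons are a standard form of supervision in search, recommendation and preference learning. The basic statistical model is noisy sorting (Braverman and Mossel, 2008). There is a hidden ranking of $n$ items, and each comparison agrees with it independently with probability $1/2+\lambda$.

The statistical side of this problem is simple. There are only $n!$ rankings, so the maximum likelihood ranking misorders $O(n\log n/\lambda^2)$ of the compared pairs, however those pairs were selected. Computing that ranking is an instance of the NP-hard minimum feedback arc set problem. For constant $\lambda$, efficient algorithms of comparable accuracy exist when all pairs are compared (Braverman and Mossel, 2008) or when the pairs are uniformly random (Mao et al., 2018). Mao et al. note that these designs are restrictive, and they leave sharper rates for structured designs open.

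For arbitrary designs, the known guarantees are polynomially weaker. Makarychev et al. (2013) approximate the feedback arc set optimum within a factor $1+\alpha$, plus an additive $\tilde O_\alpha(n)$. At a constant noise rate the optimum is of order $m$, so this permits order $\alpha m$ errors. The best bound we know follows from Hazan et al. (2012). With $m$ pairs drawn from an arbitrary distribution, it gives error rate $\tilde O(\sqrt{n/m}/\lambda)$, which corresponds to $\tilde O(\sqrt{nm}/\lambda)$ misordered pairs. This is the square root of the optimal error rate. A gap of the same kind is believed to be unavoidable for halfspaces under the same noise (Diakonikolas et al., 2023). This leads to the following question.

> *Can an efficient algorithm match exhaustive search when it has no control over which pairs are compared?*

We show that it can, up to logarithmic factors. For constant $\lambda$, our algorithm misorders $\tilde O(n)$ comparisons on every graph. On a graph with $n^{3/2}$ edges, for example, the earlier rate corresponds to $n^{5/4}$ errors. A lower bound shows that the degree sequence determines the minimax error of every simple graph, up to logarithms.

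Next, we derive two consequences. The feedback arc set problem is solved within a near-linear additive error. The sample complexity of efficient distribution-free learning falls from $\tilde O(n/(\varepsilon^2\lambda^2))$ to the near-optimal $\tilde O(n/(\varepsilon\lambda^2))$.

Finally, we describe the method. It repeatedly finds sets of items whose win counts disagree with a logistic model, and corrects the model. The difficulty is that individual win counts are too noisy to use. We combine them along closed walks in the comparison graph, and show that acyclicity forces a visible discrepancy.

## 2 Preliminaries: Noisy Comparisons and Win Counts

**Definition 2.1 (Noisy Comparison Model).** Let $G$ be a loopless multigraph with $n\ge2$ items and $m\ge1$ edges. Let $\tau^\star$ be a ranking of the items, also written $\succ$, and let $0<\lambda\le1/2$. Each edge independently reports its higher-ranked endpoint with probability $1/2+\lambda$, and its other endpoint otherwise.

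Both $G$ and $\tau^\star$ are arbitrary, and $G$ is observed. For a ranking $\tau$, let $\operatorname{err}(\tau)$ be the number of edges on which $\tau$ and $\tau^\star$ disagree. Let $\operatorname{cost}(\tau)$ be the number of edges on which $\tau$ contradicts the report. Edges and degrees are counted with multiplicity.

On the complete graph, $\operatorname{err}$ is the Kendall tau distance. On general graphs the uncompared pairs need not be identifiable, so the compared pairs are the natural target.

**Logistic Loss and Win Counts.** Give each pair a reference direction. Let $s_e\in\{\pm1\}$ record whether this direction agrees with $\tau^\star$. For logits $\theta\in\mathbb R^{E}$, the noiseless logistic loss is
$$\mathcal L(\theta)=\sum_e\log\left(1+e^{-s_e\theta_e}\right).$$
A Bradley–Terry update adds a reward difference $r_u-r_v$ to the logit of each edge $(u,v)$. The derivative of $\mathcal L$ in $r_v$ is the predicted number of wins of $v$ minus the true number. This identity goes back to Zermelo (1929). Xiao et al. (2025, Lemma A.1) apply it to binary majority labels, where win counts are Copeland scores and recover a transitive majority order. We use the same identity on subgraphs, where the win counts must be estimated.

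**Example 1 (Individual Counts Are Too Noisy).** Let $G$ be $d$-regular and $\lambda$ constant. Suppose a prediction is wrong on about $d^{1/4}$ edges at each item. An item's error count is measured with noise of order $\sqrt d$, which hides it. The sum of the counts of its neighbours is about $d^{5/4}$ and is measured with noise of order $d$. Aggregated counts can therefore be informative when individual counts are not.

**Conventions.** Fix a failure probability $\delta\in(0,1)$ and put
$$\ell=2\lceil C_0\log(nm/\delta)\rceil ,$$
where $C_0$ is a sufficiently large absolute constant. We use real arithmetic, with Gaussian sampling and symmetric eigendecomposition as polynomial-time primitives. The powers of $\ell$ below are large and have not been optimized.

## 3 Near-Optimal Ranking on Every Comparison Graph

The complexity of a design turns out to be
$$D(G,\lambda)=\sum_v\min\{d_v,\lambda^{-2}\}\le n/\lambda^2 .$$

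**Theorem 3.1.** *There is a randomized algorithm, running in time $\operatorname{poly}(n,m,\ell)$, with the following guarantee. For every $G$ and $\tau^\star$, given $\lambda$ and the reports, it outputs a ranking $\hat\tau$ such that, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat\tau)\le \ell^{105}\,D(G,\lambda).$$

The bound depends on $m$ only through logarithms once the degrees exceed $\lambda^{-2}$. It is near-optimal graph by graph.

**Proposition 3.2.** *There is an absolute constant $c>0$ such that the following holds. For every simple graph $G$, every $\lambda\le1/4$ and every estimator, some $\tau^\star$ satisfies $\mathbb E\operatorname{err}(\hat\tau)\ge c\,D(G,\lambda)$.*

### 3.1 How Well Can the Likelihood Be Maximized?

Maximizing the likelihood means minimizing $\operatorname{cost}$, which is the feedback arc set objective. The next result gives an additive approximation and also removes the need to know $\lambda$.

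**Theorem 3.3.** *There is an algorithm that runs in time $\operatorname{poly}(n,m,1/\delta)$, is not given $\lambda$, and with probability at least $1-3\delta$ outputs a ranking satisfying*
$$\operatorname{cost}(\hat\tau)\le\min_\tau\operatorname{cost}(\tau)+\frac{\ell^{106}n}{\lambda},\qquad \operatorname{err}(\hat\tau)\le\frac{\ell^{106}n}{\lambda^2}.$$

### 3.2 Distribution-Free Learning

**Theorem 3.4.** *Let the $m$ pairs be drawn independently from any distribution $\mathcal P$, and suppose $m\ge2\ell^{106}n/(\varepsilon\lambda^2)$. With probability at least $1-4\delta$, the ranking of Theorem 3.3 disagrees with $\tau^\star$ on a set of pairs of $\mathcal P$-measure at most $\varepsilon$.*

Rankings shatter the $n-1$ edges of a path. By the general lower bound for classification noise (Simon, 1996), $\Omega(n/(\varepsilon\lambda^2))$ samples are necessary even with unlimited computation. Thus this learning problem has no polynomial gap between statistical and computational sample complexity.

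## 4 Ranking from Aggregated Win Counts

This section gives the three components of Theorem 3.1. All graphs in it are simple. We fix
$$\phi=\ell^{-2},\qquad \gamma=\ell^{-20},\qquad R=\ell^{26}.$$

### 4.1 First Step: Fresh Measurements

A call to a *Gaussian oracle of variance $\sigma^2$* returns $(s_e+\sigma g_e)_e$, where the $g_e$ are fresh independent standard Gaussians. A single comparison can simulate many calls, at the price of a larger variance.

**Lemma 4.1.** *Given $\lambda$, an integer $T$ and $r$ reports on a pair $e$, one can generate $T$ variables whose joint law is within total variation $2re^{-\ell/2}$ of $T$ independent $\mathcal N(s_e,\,T\ell/(r\lambda^2))$ variables.*

### 4.2 Main Step: Finding a Biased Set

Consider a bipartite subgraph on which the current model predicts that one side always wins, and assigns each edge the same probability $q$ of being wrong.

**Definition 4.2 (Piece).** Let $0<q\le1/2$ and $\sigma\ge1$. A *$q$-piece* is a bipartite graph $H$ with sides $A,B$ and minimum degree at least $R\sigma^2/q$, whose random walk has second eigenvalue at most $1-\phi$. Its *error set* is $F=\{ab\in E(H):a\in A,\ b\in B,\ b\succ a\}$.

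Within a piece, $d_v$ denotes the degree in $H$. The model expects $qd_v$ errors at $v$. The next lemma efficiently finds a set on which this expectation is wrong.

**Lemma 4.3.** *Given a $q$-piece and $4\ell^7$ calls to a Gaussian oracle of variance $\sigma^2$, a polynomial-time algorithm finds a vertex set $X$ and a sign $\varsigma$ such that, with probability at least $1-e^{-\ell/5}$,*
$$\varsigma\sum_{v\in X}\bigl(\deg_F(v)-q\,d_v\bigr)\ge\gamma\, q\,|E(H)| .$$

Estimating $\deg_F(v)$ to accuracy $qd_v$ would require degrees of order $\sigma^2/q^2$. The lemma needs only $\sigma^2/q$, up to logarithms. This difference is the source of the improved rate.

In outline, the proof reweights each vertex by its normalized error count. Closed-walk sums in the reweighted graph can be estimated accurately, although the individual weights cannot. If none of the resulting level sets is biased, the reweighted graph mixes about as well as $H$ does. On the other hand, the hidden ranking gives it a balanced cut with almost no flow. These two conclusions are incompatible.

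### 4.3 Final Step: Correcting the Model

Most edges of any sufficiently dense graph lie in expanders of large minimum degree.

**Lemma 4.4.** *Let a graph have $n_0\le n$ vertices and $m_0$ edges, and let $d\ge1$. In polynomial time one can find vertex-disjoint induced subgraphs that contain at least $m_0/2-n_0d$ edges in total, each with minimum degree at least $d$ and second random walk eigenvalue at most $1-\phi$.*

For a graph on $n_0$ items, the algorithm starts at $\theta=0$. It keeps each logit in $[-\ell,\ell]$ and on the grid of spacing $\Delta=\ell^{-21}$. At the start of a round, put
$$\hat s_e=\operatorname{sign}\theta_e,\qquad q_e=\frac1{1+e^{|\theta_e|}},\qquad Q=\sum_eq_e,\qquad F=\{e:\hat s_e\ne s_e\},$$
with $\operatorname{sign}0=1$. To *lower* an edge by $t$ means to replace $\theta_e$ by $\theta_e-t\hat s_e$, where $t$ may be negative. A round proceeds as follows.

1. Use one oracle call to form an unbiased estimate $\hat f$ of $|F|$. If $\hat f\le\ell^{49}n_0\sigma^2$, output $\hat s$ and stop.
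2. If $\hat f\ge12Q$, lower every edge by $1$.
3. Otherwise, group the edges by the value $q$ of $q_e$. For each group:
   - Find a partition $(A,B)$ such that at least a quarter of the group has its predicted winner in $A$ and its predicted loser in $B$. The method of conditional expectations does this.
   - Apply Lemma 4.4 to these edges with $d=R\sigma^2/q$, obtaining $q$-pieces.
   - In each piece, find $(X,\varsigma)$ by Lemma 4.3 and lower each edge $e$ by $\varsigma\Delta|e\cap X|$.
4. Clip all logits to $[-\ell,\ell]$.

The algorithm is cut off after $\ell^{44}$ rounds.

**Theorem 4.5.** *For $\sigma\ge1$, this algorithm makes at most $\ell^{52}$ oracle calls. With probability at least $1-e^{-\ell/8}$, it outputs an orientation with at most $2\ell^{49}n_0\sigma^2$ wrong edges.*

## 5 Related Work

For complete comparison graphs, Braverman and Mossel (2008) obtain linear total displacement in time $n^{O(\lambda^{-4})}$. Geissmann et al. (2025) obtain it in time $O(n\log n)$ for constant error probabilities below $1/4$. Mao et al. (2018) determine the minimax rate under uniform sampling, and approach it efficiently for constant $\lambda$ when sampling with replacement. These results have much smaller logarithmic losses than ours on the designs they cover. Pananjady et al. (2020) study fixed graphs with a loss over all pairs, and show that consistency generally requires a random assignment of items to vertices. Generalized sorting (Behnezhad and Ferrante, 2026; Daliri and Mackey, 2026) also allows arbitrary graphs, but concerns adaptive noiseless queries.

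The closest results are those of Hazan et al. (2012) and Makarychev et al. (2013). Both tolerate more general noise than we do: the first is agnostic, and the second lets an adversary undo random flips. Our improvement concerns the standard model with a common flip probability.

Several of our tools are borrowed. Converting bits into Gaussians and cloning Gaussians come from average-case reductions (Ma and Wu, 2015; Brennan et al., 2018). The outer loop is logistic boosting (Friedman et al., 2000), with corrections on biased sets as in multicalibration (Hébert-Johnson et al., 2018). Lemma 4.4 is the usual expander decomposition (Kannan et al., 2004). Walk polynomials are standard in community detection (Hopkins and Steurer, 2017). Replacing sparse weights by constants one position at a time resembles the densification of Conlon et al. (2015). The new ingredient is Lemma 4.3.

## 6 Conclusion

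Noisy sorting can be solved in polynomial time at the minimax rate, up to logarithms, on every simple comparison graph. The same algorithm gives near-optimal distribution-free sample complexity and a near-linear additive approximation for feedback arc set.

There are two main limitations. The logarithmic exponents make the algorithm impractical, so the result settles only the polynomial dependence. The analysis also needs unbiased estimates of error counts, and makes no claim when different pairs have different unknown noise rates.

## References

- S. Behnezhad and S. Ferrante. Generalized sorting via four-cycles. arXiv:2611.06745, 2026.
- M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.
- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- D. Conlon, J. Fox and Y. Zhao. A relative Szemerédi theorem. *GAFA*, 2015.
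- M. Daliri and L. Mackey. Optimal generalized sorting. arXiv:2612.06291, 2026.
- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*, 2023.
- G. Even, J. Naor, B. Schieber and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 1998.
- J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression. *Annals of Statistics*, 2000.
- B. Geissmann, S. Leucci, C.-H. Liu and P. Penna. An optimal sorting algorithm for persistent random comparison faults. arXiv:2508.19785, 2025.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
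- S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples. *FOCS*, 2017.
- R. Kannan, S. Vempala and A. Vetta. On clusterings: Good, bad and spectral. *JACM*, 2004.
- Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.
- K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Sorting noisy data with partial information. *ITCS*, 2013.
- C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018.
- A. Pananjady, C. Mao, V. Muthukumar, M. Wainwright and T. Courtade. Worst-case versus average-case design for estimation from partial pairwise comparisons. *Annals of Statistics*, 2020.
- P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.
- H. U. Simon. General bounds on the number of examples needed for learning probabilistic concepts. *JCSS*, 1996.
- J. Xiao, Z. Shi, K. Liu, Q. Long and W. J. Su. Theoretical tensions in RLHF: Reconciling empirical success with inconsistencies in social choice theory. arXiv preprint, 2025.
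- E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 1929.

## Appendix A: Proofs of Technical Results in Section 3

This appendix uses Lemma 4.1 and Theorem 4.5. They are proved independently in Appendix B.

### A.1 Proof of Theorem 3.1

Call an item *heavy* if $d_v\ge\lambda^{-2}$, and let $n_0$ be the number of heavy items. Orient arbitrarily every pair that contains another item. This causes at most $\sum_{v\text{ not heavy}}d_v$ errors.

Among heavy items, orient each pair compared at least $\ell/\lambda^2$ times by majority vote. By Hoeffding's inequality, each such vote is wrong with probability at most $e^{-2\ell}$.

Group the remaining compared pairs by multiplicity into ranges $[r,2r)$, with $r$ a power of two. Each group defines a simple graph. Apply Lemma 4.1 to $r$ reports on each of its pairs, with $T=\ell^{52}$. This simulates an oracle of variance $\sigma^2=\ell^{53}/(r\lambda^2)\ge1$. By Theorem 4.5, the number of errors in the group, with multiplicity, is at most
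$$2r\cdot2\ell^{49}n_0\sigma^2=4\ell^{102}n_0/\lambda^2 .$$
There are at most $1+\log_2m\le\ell/4$ groups. The combined orientation therefore has at most $\ell^{103}D(G,\lambda)$ errors. The total failure probability is at most $me^{-2\ell}+2me^{-\ell/2}+\ell e^{-\ell/8}\le\delta$.

It remains to turn the orientation into a ranking. Minimum feedback arc set with nonnegative weights has a polynomial-time $O(\log n\log\log n)$-approximation (Seymour, 1995; Even et al., 1998). Apply it to our orientation, with multiplicities as weights. The ranking $\tau^\star$ shows that the optimum is at most $\ell^{103}D(G,\lambda)$. By the triangle inequality, the ranking returned has $\operatorname{err}\le\ell^{105}D(G,\lambda)$. ∎

### A.2 Proof of Proposition 3.2

Rank the items by independent uniform values $x_v\in[0,1]$. Fix an item $v$ with $d_v\ge1$ and put $r=\lceil d_v\lambda^2\rceil$. Divide $[0,1]$ into $r$ equal intervals, and draw $x_v'$ uniformly from the interval containing $x_v$. Reveal all the other values and the unordered pair $\{x_v,x_v'\}$.

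Two equally likely hypotheses remain. They differ on $Z$ edges, all incident to $v$. Given $t=|x_v-x_v'|$, we have $Z\sim\operatorname{Bin}(d_v,t)$. Also $t\le1/r$ and $\mathbb Et=1/(3r)$.

Let $P_0,P_1$ be the two laws of the reports, and put $a=1-4\lambda^2\ge3/4$. By Cauchy–Schwarz,
$$\sum\min(P_0,P_1)\ge\tfrac12\Bigl(\sum\sqrt{P_0P_1}\Bigr)^2=\tfrac12a^Z .$$
For any output, the numbers of errors at $v$ under the two hypotheses sum to at least $Z$. The expected number of errors at $v$ is thus at least
$$\tfrac14\,\mathbb E[Za^Z]=\tfrac14\,\mathbb E\bigl[d_v\,t\,a\,(1-4\lambda^2t)^{d_v-1}\bigr]\ge\frac{e^{-8}d_v}{16r}\ge\frac{e^{-8}}{32}\min\{d_v,\lambda^{-2}\}.$$
Summing over $v$ counts each edge twice. This bounds the average risk over rankings from below, and hence the worst-case risk. ∎

### A.3 Proof of Theorem 3.3

For a fixed $\tau$, the difference $\operatorname{cost}(\tau)-\operatorname{cost}(\tau^\star)$ is a sum of $\operatorname{err}(\tau)$ independent signs of mean $2\lambda$. Except with probability $2e^{-n\ell}$, it deviates from its mean by at most
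$$\sqrt{2n\ell\operatorname{err}(\tau)}\le\lambda\operatorname{err}(\tau)+n\ell/\lambda .$$
By a union bound, with probability at least $1-\delta$ all rankings satisfy
$$\lambda\operatorname{err}(\tau)-\frac{n\ell}\lambda\le\operatorname{cost}(\tau)-\operatorname{cost}(\tau^\star)\le3\lambda\operatorname{err}(\tau)+\frac{n\ell}{\lambda}.\tag{1}$$

Run Theorem 3.1 with parameter $1/2$ and with every multiple of $\delta/m$ in $(0,1/2)$. Output the candidate of least cost.

One parameter $\lambda'$ lies in $[\lambda,\lambda+\delta/m]$. The laws of the reports under $\lambda$ and $\lambda'$ are within total variation $\delta$. So, with probability at least $1-2\delta$, that run has error at most $\ell^{105}n/\lambda^2$.

The upper bound in (1) now gives $\operatorname{cost}(\hat\tau)-\operatorname{cost}(\tau^\star)\le4\ell^{105}n/\lambda$. Applying the lower bound in (1) to a minimizer of the cost proves the first claim. Applying it to $\hat\tau$ proves the second. ∎

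### A.4 Proof of Theorem 3.4

Conditionally on the pairs, Theorem 3.3 gives $\operatorname{err}(\hat\tau)\le\varepsilon m/2$ with probability at least $1-3\delta$. By the Chernoff bound, a fixed ranking of $\mathcal P$-error above $\varepsilon$ has $\operatorname{err}\le\varepsilon m/2$ with probability at most $e^{-\varepsilon m/8}$. Since $n!\,e^{-\varepsilon m/8}\le\delta$, the theorem follows. ∎

## Appendix B: Proofs of Technical Results in Section 4

### B.1 Proof of Lemma 4.1

Write a report as $Y\in\{\pm1\}$, so that $\mathbb EY=2\lambda s_e$. Put $\mu=\lambda/\sqrt\ell$. Let $g_\pm$ be the density of $\mathcal N(\pm\mu,1)$ and let $\bar g=(g_++g_-)/2$. Then
$$g_\pm(x)=\bar g(x)\bigl(1\pm\tanh(\mu x)\bigr).$$
Let $c(x)$ be $\tanh(\mu x)/(2\lambda)$ clipped to $[-1,1]$. Draw $x\sim\bar g$, and output $x$ with probability $(1+Yc(x))/2$ and $-x$ otherwise.

Since $c$ is odd and $\bar g$ is even, the output has density $\bar g(x)(1+2\lambda s_ec(x))$. This equals $g_{s_e}(x)$ for $|x|\le2\sqrt\ell$. The two laws are therefore within total variation $2e^{-\ell/2}$.

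Divide the outputs by $\mu$ and average over the $r$ reports. Up to the stated total variation, this gives $Z\sim\mathcal N(s_e,\sigma_0^2)$ with $\sigma_0^2=\ell/(r\lambda^2)$. Draw independent $W_1,\dots,W_T\sim\mathcal N(0,T\sigma_0^2)$ with average $\bar W$. The variables $Z+W_i-\bar W$ are jointly Gaussian with mean $s_e$, variance $T\sigma_0^2$ and zero covariances. ∎

### B.2 Proof of Lemma 4.3

**Notation.** Put $\operatorname{vol}=2|E(H)|$, $\pi_v=d_v/\operatorname{vol}$ and $\langle f,g\rangle=\sum_v\pi_vf(v)g(v)$. Let $p(u,v)=\operatorname{vol}/(d_ud_v)$ on edges and $p(u,v)=0$ elsewhere. The random walk operator is
$$Pf(u)=\sum_vp(u,v)\pi_vf(v).$$
It is self-adjoint for $\langle\cdot,\cdot\rangle$.

Put $d=R\sigma^2/q$ and $N=\operatorname{vol}/d^2$. The $d_v$ neighbours of $v$ lie on one side, so $\operatorname{vol}\ge2d_vd$. Hence
$$\pi_v\le\frac1{2d},\qquad p(u,v)\le N,\qquad1\le N\le n^2 .$$
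Define the normalized error counts and the bias of a set by
$$w(v)=\frac{\deg_F(v)}{q\,d_v},\qquad b(X)=\langle\mathbf 1_X,w-1\rangle .$$
We must find $X$ and $\varsigma$ with $\varsigma b(X)\ge\gamma/2$. An *upper set* is an initial segment of the vertices of $H$ in the order $\succ$.

**Measurements.** An oracle call estimates each indicator $\mathbf 1[e\in F]$ without bias and with variance at most $\sigma^2$. Use one call for the vertices of $A$ and another for those of $B$. This gives a Gaussian vector $\hat w$ with mean $w$ and independent coordinates, of variance at most $\sigma^2/(q^2d_v)$. We call it a *copy* of $w$. Since $\sigma\ge1$, for every fixed set $U$,
$$\operatorname{Var}\hat w(v)\le\frac1{Rq},\qquad\operatorname{Var}\bigl(\pi_v\hat w(v)\bigr)\le\frac{\pi_v}{R^2N},\qquad\operatorname{Var}P(\hat w\mathbf 1_U)(v)\le\frac1{R^2}.\tag{2}$$
The last bound follows from the second and $\sum_up(v,u)^2\pi_u\le N$.

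Each Gaussian estimate is within $\sqrt\ell$ standard deviations of its mean, except with probability $2e^{-\ell/2}$. The median estimates in Step 2 each fail with probability at most $e^{-\ell/4}$. There are $\operatorname{poly}(n,\ell)$ estimates, so all succeed except with probability $e^{-\ell/5}$. We work on this event.

**Reduction to a List.** We will build a list of polynomially many sets, one of which has $|b(X)|\ge\gamma$. This suffices. By (2), a fresh copy estimates every listed bias within $\sqrt\ell/R\le\gamma/4$. We return the set with the largest absolute estimate, together with the sign of that estimate.

To *list a function* $f\ge0$ means to list all the sets $\{f>t\}$ with $t\ge0$.

**Case 1: $q\ge\gamma/64$.** Choose an upper set $X$ with $\pi(X)\in[1/4,3/4]$. An edge leaving $X$ belongs to $F$ exactly when its endpoint in $X$ lies in $B$. Edges inside $X$ cancel in the following difference, so
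$$\begin{aligned}
q\operatorname{vol}\cdot\bigl(b(X\cap B)-b(X\cap A)\bigr)&=(1-q)\,e(X\cap B,X^c)+q\,e(X\cap A,X^c)\\
&\ge q\,e(X,X^c),
\end{aligned}$$
where $e(\cdot,\cdot)$ counts edges. The spectral gap gives $e(X,X^c)\ge\phi\operatorname{vol}\cdot\pi(X)\pi(X^c)$. Therefore $\langle|w-1|,1\rangle\ge3\phi/16$.

By (2), one copy satisfies $\|\hat w-w\|_\infty\le8\ell^{-5/2}\le\phi/32$. For $Y=\{\hat w>1\}$ it follows that
$$b(Y)-b(Y^c)\ge\frac{3\phi}{16}-\frac{\phi}{16}\ge2\gamma .$$
We list $Y$ and $Y^c$.

**Case 2: $q<\gamma/64$.** Set
$$\eta=\ell^{-10},\quad J=\ell^3,\quad K=\ell^7,\quad W=\sqrt{\gamma/q}>8,\quad\rho=\sqrt{1-\phi/2},\quad\kappa_i=K(1+N\rho^i).$$
Note that $\gamma=\eta^2$ and that $J$ is even. Expanding the product shows that
$$\kappa_i\kappa_j\le3KN\kappa_{i+j}.\tag{3}$$
Steps 1 and 2 construct the list. Steps 3 to 5 show that it contains a biased set.

**Step 1: Initial trimming.** Take one copy and put
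$$X_1=\{\hat w>W/2\},\qquad X_2=\{P\hat w>1+2\eta\},\qquad U_2=(X_1\cup X_2)^c .$$
List the full vertex set, the set $X_1$ and the function $P\mathbf 1_{X_2}$.

By (2), $\|\hat w-w\|_\infty\le W/4$ and $\|P\hat w-Pw\|_\infty\le\eta$. Hence $w\ge2$ on $X_1$ and $Pw\ge1+\eta$ on $X_2$. On $U_2$ we have $w\le W$ and $Pw\le1+3\eta$.

Define $z=(w+\eta)/(1+4\eta)$. Then
$$\eta/2\le z\le W\quad\text{and}\quad Pz\le1\qquad\text{on }U_2.\tag{4}$$
The same affine map turns a copy of $w$ into a copy of $z$, which also satisfies (2).

**Step 2: Estimating closed walks.** For $U\subseteq U_2$ and weights $y_1,\dots,y_{k-1}\in\{z,1\}$, define a kernel of length $k$ on $U\times U$ by
$$h^U_y(v_0,v_k)=\sum_{v_1,\dots,v_{k-1}\in U}\ \prod_{i=1}^kp(v_{i-1},v_i)\prod_{i=1}^{k-1}\pi_{v_i}y_i(v_i).$$
Write $h^U_k$ when all the weights equal $z$. These kernels have three properties.

- **(a)** They are nonnegative and can only decrease when $U$ shrinks.
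- **(b)** Adding a step at either end does not increase the largest entry. Also $\sum_{v\in U}h^U_y(u,v)\pi_v\le1$. Both facts follow from $P1=1$ and (4). In particular, all entries are at most $N$.
- **(c)** For even $k$, splitting the walk at its midpoint shows that $h^U_k$ is a Gram matrix.

We construct $U_2\supseteq U_4\supseteq\dots\supseteq U_J$ so that
$$h^{U_k}_i\le\kappa_i\quad\text{for all even }i\text{ with }2\le i\le k.\tag{5}$$
For $k=2$ this follows from (b).

Let $k\ge4$ be even, and put $U=U_{k-2}$. For $j\in\{0,1,2\}$, let $y$ consist of $j$ ones followed by $k-1-j$ weights equal to $z$. Define $f_{k,j}(v)=h_y^U(v,v)$ on $U$, and zero outside $U$.

Every consecutive segment of this walk pattern, of length $i\le k$, has kernel at most $2\kappa_i$. For $i\le3$ this follows from (b). For $i\ge4$, let $i'$ be the even member of $\{i-2,i-3\}$. The last $i'$ steps have only $z$ as interior weight, and $i'\le k-2$. So (5) and (b) give the bound $\kappa_{i'}\le2\kappa_i$. In particular, $0\le f_{k,j}\le2\kappa_k$.

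Estimate $f_{k,j}(v)$ by replacing each occurrence of $z$ with its own fresh copy. The estimate is unbiased and is computed by matrix multiplication.

To bound its variance, expand it in the noise variables. A term is specified by $r\ge1$ positions carrying noise and by the vertices $x_1,\dots,x_r$ at those positions. Distinct terms are orthogonal, because the noise is independent across positions and vertices. Fix the positions. They cut the walk into segments with kernels $h^{(0)},\dots,h^{(r)}$ and lengths $i_0,\dots,i_r$ summing to $k$. With $x_0=x_{r+1}=v$, their contribution to the variance is, by (2), at most
$$\frac1{(R^2N)^r}\sum_{x_1,\dots,x_r\in U}\ \prod_{t=1}^r\pi_{x_t}\prod_{t=0}^rh^{(t)}(x_t,x_{t+1})^2 .$$
Bound one factor of each square by $2\kappa_{i_t}$. By (3), these bounds multiply to at most $2\kappa_k(6KN)^r$. By (4), $\pi_x\le(2/\eta)\pi_xz(x)$, so the remaining sum is at most $(2/\eta)^rf_{k,j}(v)$. Summing over the nonempty sets of positions gives
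$$\operatorname{Var}\le2\kappa_kf_{k,j}(v)\left[\Bigl(1+\frac{12K}{\eta R^2}\Bigr)^k-1\right]\le\frac{96JK}{\eta R^2}\,\kappa_k^2\le\frac{\eta^2\kappa_k^2}{10}.$$

Let $\hat f_{k,j}$ be the pointwise median of $\ell$ independent estimates, clipped to $[0,2\kappa_k]$. By the Chebyshev and Hoeffding inequalities, each of its values is within $\eta\kappa_k$ of the truth, except with probability $e^{-\ell/4}$. List $\hat f_{k,0}$, $\hat f_{k,1}$ and $\hat f_{k,2}$, and put
$$U_k=\{v\in U_{k-2}:\hat f_{k,0}(v)\le\kappa_k/2\}.$$
Retained vertices have $f_{k,0}\le\kappa_k$, so (c) and (a) give (5). Removed vertices have $f_{k,0}\ge\kappa_k/3$.

From now on let $U=U_J$, and define
$$g=\mathbf 1_U\,P(z\mathbf 1_U),\qquad g'=\mathbf 1_U\,P\mathbf 1_U .$$
Both take values in $[0,1]$. By (2), a fresh copy gives an estimate $\hat g$, clipped to $[0,1]$, with $\|\hat g-g\|_\infty\le\eta$. List $\hat g$, $g'$ and $U^c$.

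This completes the list. Including the final selection, we have used at most $3+3\ell J^2/2$ copies, and so at most $4\ell^7$ calls.

**Step 3: Consequences of small bias.** Suppose, for contradiction, that every listed set has $|b(X)|<\gamma$. Integrating over level sets gives $|\langle f,w-1\rangle|\le\gamma\|f\|_\infty$ for each listed function $f$. In particular $\langle z,1\rangle\le1$.

Since $z-1=(w-1-3\eta)/(1+4\eta)$, listed functions satisfy $|\langle f,z-1\rangle|\le4\eta\|f\|_\infty$. Now suppose $f$ is uniformly within $\eta\kappa$ of a listed function with values in $[0,\kappa]$. Then
$$|\langle f,z\rangle-\langle f,1\rangle|\le6\eta\kappa.\tag{6}$$

The initial trimming removed little mass. Indeed, $\pi(X_1)\le b(X_1)\le\gamma$, and
$$\eta\,\pi(X_2)\le\langle\mathbf 1_{X_2},P(w-1)\rangle=\langle P\mathbf 1_{X_2},w-1\rangle\le\gamma .$$
Thus $\pi(U_2^c)\le2\eta$.

**Step 4: The reweighted graph has small trace.** Put $a_k=\langle f_{k,0},1\rangle$ for even $k\ge4$, and put $a_2=\sum_{v\in U_2}\pi_vh_2^{U_2}(v,v)\le N$.

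Rotating a closed walk shows that $\langle f_{k,j},1\rangle=\langle f_{k,j+1},z\rangle$ for $j=0,1$. Both sides sum over closed walks in which $j+1$ consecutive vertices have weight one and the others have weight $z$. Applying (6) twice, with $\kappa=2\kappa_k$, gives
$$a_k\le\langle f_{k,2},1\rangle+24\eta\kappa_k .$$

Let $M$ be the operator on $L^2(\pi)$ with kernel $h^{U_{k-2}}_{k-2}$, extended by zero. It is positive semidefinite by (c), has norm at most one by (b), and has trace at most $a_{k-2}$ by (a).

The sum $\langle f_{k,2},1\rangle$ has three consecutive vertices of weight one. Letting the middle one range over all vertices gives $\langle f_{k,2},1\rangle\le\operatorname{tr}(MP^2)$. As $H$ is bipartite with spectral gap at least $\phi$, we have $P^2\preceq(1-\phi)I+\phi\Pi$ for an orthogonal projection $\Pi$ of rank two. Using $24\eta K\le\phi/10$, we obtain
$$a_k\le(1-\phi)a_{k-2}+2\phi+\frac\phi{10}(1+N\rho^k).$$
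Since $1-\phi\le\rho^4$, induction yields
$$a_k\le2.1+2N\rho^k\le2.1\,\kappa_k/K.\tag{7}$$

By Markov's inequality, $\pi(U_{k-2}\setminus U_k)\le3a_k/\kappa_k\le7/K$. Hence
$$\pi(U^c)\le2\eta+7J/K=O(\ell^{-4}).\tag{8}$$

Define the measure $\nu_v=\pi_vz(v)\mathbf 1_U(v)$ and the self-adjoint operator on $L^2(\nu)$
$$Sf(u)=\sum_vp(u,v)\nu_vf(v).$$
We have $N\rho^J\le n^2e^{-\ell/4}\le0.1$. So (a), (6) and (7) give
$$\operatorname{tr}S^J\le\langle f_{J,0},z\rangle\le a_J+12\eta\kappa_J<3.\tag{9}$$

**Step 5: The hidden ranking forces a large trace.** We first show that $S$ loses little mass. On $U$ we have $S1=g$. By (6) and the self-adjointness of $P$,
$$\sum_v\nu_vg(v)=\langle g,z\rangle\ge\langle g,1\rangle-6\eta=\langle g',z\rangle-6\eta\ge\langle g',1\rangle-12\eta\ge1-2\pi(U^c)-12\eta .$$
Together with $\nu(U)\le1$ and (8), this gives
$$\nu(U)=1-O(\ell^{-4}),\qquad\sum_v\nu_v(1-g(v))=O(\ell^{-4}).\tag{10}$$
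The set $U^c$ is listed, so $\langle\mathbf 1_{U^c},w\rangle\le\pi(U^c)+\gamma$. Also $|z-w|\le\eta+4\eta w$. Therefore
$$\sum_v|\nu_v-\pi_vw(v)|=O(\ell^{-4}).\tag{11}$$

Each atom of $\nu$ is at most $W/(2d)\le1/R$. We can thus choose an upper set $X$ with $\nu(X)\ge1/4$ and $\nu(X^c)\ge1/4$. Define the flow between two sets by
$$\Gamma(Y,Y')=\sum_{u\in Y,\,v\in Y'}\nu_up(u,v)\nu_v .$$
By (4), each edge carries flow at most $W^2/\operatorname{vol}$.

Every edge between $A\setminus X$ and $B\cap X$ belongs to $F$. Moreover $|F|=q\operatorname{vol}\cdot\langle w,1\rangle/2\le q\operatorname{vol}$. Hence
$$\Gamma(A\setminus X,\,B\cap X)\le W^2q=\gamma .$$

For the other half of the cut, note that an edge of $F$ whose endpoint in $A$ lies in $X$ has both endpoints in $X$. Thus $\langle\mathbf 1_{A\cap X},w\rangle\le\langle\mathbf 1_{B\cap X},w\rangle$. Using (10) and then (11),
$$\begin{aligned}
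\Gamma(A\cap X,\,B\setminus X)&=\Gamma(A\cap X,B)-\Gamma(A,B\cap X)+\Gamma(A\setminus X,\,B\cap X)\\
&\le\nu(A\cap X)-\nu(B\cap X)+O(\ell^{-4})\le O(\ell^{-4}).
\end{aligned}$$
So $\Gamma(X,X^c)=O(\ell^{-4})$. For $f=\alpha\mathbf 1_X+\beta\mathbf 1_{X^c}$, it follows that
$$\langle f,(I-S)f\rangle_\nu=(\alpha-\beta)^2\,\Gamma(X,X^c)+\sum_v\nu_v(1-g(v))f(v)^2\le O(\ell^{-4})\,\|f\|_\nu^2 .$$

By the min-max principle, $S$ has two eigenvalues that are at least $1-O(\ell^{-4})$. Its graph is bipartite, so their negatives are eigenvalues too. Since $J=\ell^3$ is even,
$$\operatorname{tr}S^J\ge4\bigl(1-O(\ell^{-4})\bigr)^{J}>3 .$$
This contradicts (9). Hence some listed set has $|b(X)|\ge\gamma$. ∎

### B.3 Proof of Lemma 4.4

Maintain a collection of vertex-disjoint induced subgraphs, starting with the whole graph. Delete any vertex whose current degree is below $d$. These deletions remove at most $n_0d$ edges in total.

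Suppose a subgraph has second eigenvalue above $1-\phi$. By Cheeger's inequality, a sweep over the second eigenvector finds a cut with at most $\sqrt{2\phi}=\sqrt2/\ell$ times as many edges as the volume of its smaller side. Split along this cut, and charge the cut edges equally to the edge ends on the smaller side.

Each time an edge end is charged, the volume of its subgraph at least halves. So it is charged at most $2\log_2n$ times. The cuts therefore remove at most $2m_0\cdot2\sqrt2\log_2n/\ell\le m_0/2$ edges. The process ends after at most $2n_0$ operations. ∎

### B.4 Proof of Theorem 4.5

The pieces in a round are edge-disjoint and can share oracle calls. A round thus uses at most $1+4\ell^7\le\ell^8$ calls, and the algorithm uses at most $\ell^{52}$.

Each round uses fresh calls, so its pieces and error sets are fixed conditionally on the past. By a union bound, except with probability $e^{-\ell/8}$, every application of Lemma 4.3 succeeds and every estimate satisfies $|\hat f-|F||\le n_0\sigma\sqrt\ell$. Assume this event. If the algorithm stops in instruction 1, then $|F|\le2\ell^{49}n_0\sigma^2$, as required. It remains to show that it stops in time.

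Consider a round in which it does not stop. Then $\hat f/2\le|F|\le2\hat f$, and $\mathcal L\ge|F|\log2\ge\ell^{48}$.

Write $F_e=\mathbf 1[e\in F]$. As a function of $y=\hat s_e\theta_e$, the loss of edge $e$ is $\log(1+e^{-y})+F_ey$. At $y=|\theta_e|$ its derivative is $F_e-q_e$. Within distance one of that point, its second derivative is at most $3q_e$. Lowering $e$ by $t\in[-1,1]$ therefore changes its loss by at most
$$-t(F_e-q_e)+2t^2q_e.\tag{12}$$
The same formula for the loss gives $\mathcal L\le2Q+\ell|F|$.

**If $\hat f\ge12Q$,** then $|F|\ge6Q$ and $\mathcal L\le2\ell|F|$. By (12), the loss falls by at least
$$|F|-3Q\ge|F|/2\ge\mathcal L/(4\ell).$$

**If $\hat f<12Q$,** then $Q\ge\ell^{49}n_0\sigma^2/12$ and $\mathcal L\le26\ell Q$. There are at most $2\ell^{22}$ groups. Write $q_H$ for the value of $q$ on a piece $H$. By Lemma 4.4,
$$\sum_Hq_H|E(H)|\ge\frac Q8-2\ell^{22}n_0R\sigma^2\ge\frac Q{16}.$$
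On a piece, the update $t_e=\varsigma\Delta|e\cap X|$ satisfies $|t_e|\le2\Delta$. By Lemma 4.3,
$$\sum_{e\in E(H)}t_e(F_e-q_H)=\varsigma\Delta\sum_{v\in X}\bigl(\deg_F(v)-q_Hd_v\bigr)\ge\Delta\gamma\,q_H|E(H)|,$$
with degrees taken in $H$. By (12), the total loss falls by at least
$$\Delta(\gamma-8\Delta)\,\frac Q{16}\ge\frac{\ell^{-41}Q}{32}\ge2\ell^{-43}\mathcal L .$$

Clipping increases the loss by at most $n^2e^{-\ell}\le1\le\ell^{-43}\mathcal L$. Every round that does not stop thus multiplies $\mathcal L$ by at most $1-\ell^{-43}$.

Initially $\mathcal L\le n^2$. After $\ell^{44}/2$ such rounds we would have $\mathcal L\le n^2e^{-\ell/2}<1$, so the next round must stop. The algorithm therefore stops before the cutoff. ∎
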